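# A Short Proof of the Complexity Bounds for Orthogonal and Symplectic Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaya, Holmes, Hirche and Angrisani showed that random states from the special orthogonal, symplectic and special unitary groups have exponential strong complexity, that many such states are almost orthogonal, and that their Born distributions are hard to learn from statistical queries. Their proofs rest on concentration of measure on compact Lie groups. We give an elementary and self-contained proof of these results, including the versions for approximate designs, with bounds at least as strong. It uses one tail estimate for monotone sums of outcome probabilities, which follows from the Laplace transform of a chi-squared variable.

## 1 Introduction

Random states are a standard model for the output of a complicated quantum process. It is natural to ask how much of their complexity survives when the process has a symmetry. Shaya, Holmes, Hirche and Angrisani [1] answered this for $SO(D)$, $Sp(D/2)$ and $SU(D)$, where $D=2^n$. Their first main result is that typical states have exponentially large strong complexity and contain large, well separated families [1, Theorems 3 and 4]. Their second is that learning the output distribution takes doubly exponentially many statistical queries (SQ) on average [1, Theorem 6].

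Here we prove both results using only the fact that a normalized Gaussian vector is uniform on the sphere, together with inequalities in one real variable.

**Related works.** The proofs in [1] follow Brandão et al. [2] for state complexity and Nietner et al. [3] for learning. Their main input is Lévy's lemma on the three groups, which comes from logarithmic Sobolev inequalities and curvature bounds [4]. The learning theorem also uses two Lipschitz estimates, an estimate of the mean distance to the uniform distribution, a design theorem for symplectic states, and a lower-bound lemma from [3]. West [5] has since computed the mean distance exactly from Beta distributions. His hardness proofs, which concern symmetric spaces, still use Lévy's lemma and the lemma from [3]. We need none of these inputs.

Several of our steps are known, and we reprove them. The union bound over measurements and the greedy packing are from [2], and the transfer of moments to designs is from Low [6]. The SQ adversary is the standard one, in the form given by Nietner [7, Eq. (1.11)]; see also [8]. Replacing spherical concentration by a Gaussian Laplace transform is in the spirit of Dasgupta and Gupta [9]. For linear functions of a Dirichlet vector, optimal sub-Gaussian bounds are due to Marchal and Arbel [10]. Our factor-two comparison with independent variables is modelled on Poissonization for monotone events [11, Chapter 5], and it uses the classical fact that a Gamma median lies below the mean [12].

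**Overview of results and proof ideas.** The Born distribution is $P=X/S$, where $X$ has independent coordinates and their sum $S$ is independent of $P$. With probability at least $1/2$ we have $S\le1$, and then $P\ge X$ in every coordinate. For the lower tail of an increasing function, we may therefore replace $P$ by $X$ at the cost of a factor two.

Our observation is that this one-sided comparison is enough for both results. The acceptance probability of a measurement is $\sum_x m_xP(x)$ in its eigenbasis. The distance to a hypothesis $Q$ is $\sum_x(P(x)-Q(x))_+$. Each is a sum of nondecreasing, 1-Lipschitz functions of single coordinates, so one Chernoff bound handles both. Since $Q$ is arbitrary, the bound applies directly to the output of a learner.

**Organization of the paper.** Section 2 fixes the definitions and states the tail estimate. Section 3 contains the theorems and Section 4 some remarks. All proofs are in Appendix A, whose last subsection recovers the statements of [1] with their constants.

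## 2 Framework

**Notation and ensembles.** Let $G$ be $SO(D)$, $SU(D)$ or $Sp(D/2)$, acting on $\mathbb C^D$, and let $\mu_G$ be its Haar measure. Put

$$
(\mathbb F,\,d,\,M_G)=
\begin{cases}
\big(\mathbb R,\ D,\ \sqrt{2/(\pi e)}\big), & G=SO(D),\\
\big(\mathbb C,\ 2D,\ 1/e\big), & G=SU(D),\ Sp(D/2).
\end{cases}
$$

Thus $d$ is the real dimension of $\mathbb F^D$. The ensemble $\mathcal S_G$ consists of the states $|\psi\rangle=U|0^n\rangle$ with $U\sim\mu_G$. The Born distribution of $\psi$ is $P(x)=|\langle x|\psi\rangle|^2$, and $\mathcal U$ is the uniform distribution on $\{0,1\}^n$. With $s_+=\max(s,0)$, any two distributions satisfy

$$
d_{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|=\sum_x(P(x)-Q(x))_+ .
$$

Let $g\in\mathbb F^D$ have $d$ independent real coordinates of law $\mathcal N(0,1/d)$, and set

$$
X_x=|g_x|^2,\qquad S=\sum_xX_x .
$$

The $X_x$ are independent and identically distributed with mean $1/D$. As recalled in Appendix A.1, we may realize $\psi\sim\mathcal S_G$ as

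$$
\psi=g/\sqrt S,\qquad P=X/S,\qquad\text{with $\psi$ independent of $S$.}\tag{1}
$$

**Concentration of measure.** The following estimate takes the place of Lévy's lemma.

**Lemma 1.** *Let $F(w)=\sum_xh_x(w_x)$, where each $h_x:[0,\infty)\to\mathbb R$ is nondecreasing and 1-Lipschitz. For $\psi\sim\mathcal S_G$ and $t\ge0$,*

$$
\Pr\big[F(P)\le\mathbb EF(X)-t\big]\le2e^{-dt^2/4}.
$$

We use it through two special cases.

**Lemma 2.** *Let $\psi\sim\mathcal S_G$ and $t\ge0$. For every operator $0\le M\le\mathbb I$ and every distribution $Q$,*

$$
\Pr\big[\,|\langle\psi|M|\psi\rangle-\operatorname{Tr}M/D|\ge t\,\big]\le4e^{-dt^2/4},\tag{2}
$$

$$
\Pr\big[\,d_{TV}(P,Q)\le M_G-t\,\big]\le2e^{-dt^2/4}.\tag{3}
$$

**Group $k$-designs.** A balanced monomial of degree $j$ is a product of $j$ entries of $U$ and $j$ conjugated entries. As in [1, 6], a distribution $\nu$ on unitaries is an $\varepsilon$-approximate $k$-design over $G$ if the $\nu$-mean and the $\mu_G$-mean of each balanced monomial of degree at most $k$ differ by at most $\varepsilon D^{-k}$. The resulting state ensemble is $\mathcal S_G^{(k,\varepsilon)}$.

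For any matrix $A$ we have $\langle\psi|A|\psi\rangle=\sum_{x,y}A_{xy}\overline{U_{x0}}U_{y0}$. Expanding the $j$-th power gives, for $j\le k$,

$$
\Big|\mathbb E_\nu\langle\psi|A|\psi\rangle^j-\mathbb E_{\mu_G}\langle\psi|A|\psi\rangle^j\Big|
\le\varepsilon D^{-k}\Big(\sum_{x,y}|A_{xy}|\Big)^j.\tag{4}
$$

**Strong state complexity.** Let $\mathsf M_r$ be the family of measurement operators $0\le M\le\mathbb I$ that can be implemented with at most $r$ gates from a set $\mathsf G$ with $|\mathsf G|\le n$, in the model of [1, 2]. For $\delta\in(0,1)$, one writes $\mathcal C_\delta(\psi)\le r$ if some $M\in\mathsf M_r$ satisfies

$$
|\langle\psi|M|\psi\rangle-\operatorname{Tr}M/D|\ge1-1/D-\delta .
$$

Exactly as in [1], the model enters only through the count

$$
|\mathsf M_r|\le L_r:=2D(n+1)^r|\mathsf G|^r .
$$

Our proofs apply to any family of measurement operators of this size.

**Learning in the statistical query model.** A learner adaptively submits at most $q$ functions $\phi:\{0,1\}^n\to[-1,1]$. For each it receives a number within $\tau$ of $\mathbb E_{x\sim P}\,\phi(x)$, and at the end it outputs a distribution $Q$. It $\varepsilon$-learns a $\beta$-fraction of the Born distributions if, against every valid oracle, $d_{TV}(P,Q)\le\varepsilon$ with probability at least $\beta$. The probability is over $\psi\sim\mathcal S_G$ and any randomness of the learner.

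## 3 Main theorems

**High strong complexity and geometric separation.** The first theorem bounds the chance that some measurement with few gates tells the sampled state from the maximally mixed one. It implies [1, Theorem 3].

**Theorem 1 (High strong state complexity).** *Let $\delta\in(0,1)$ and suppose $t:=1-1/D-\delta>0$.*

*(i) For $\psi\sim\mathcal S_G$,*

$$
\Pr[\mathcal C_\delta(\psi)\le r]\le4L_r\,e^{-dt^2/4}.
$$

*(ii) For $\psi\sim\mathcal S_G^{(k,\varepsilon)}$ and every integer $1\le m\le k/2$,*

$$
\Pr[\mathcal C_\delta(\psi)\le r]\le L_r\,t^{-2m}\Big(4\,(4m/d)^m+\varepsilon D^{3m-k}\Big).
$$

To read off the range of $r$, suppose $t\ge c$ for a constant $c>0$, and use $L_r\le2D(n+1)^{2r}$. Part (i) gives

$$
\Pr[\mathcal C_\delta(\psi)\le r]\le8De^{-c^2D/8}\qquad\text{for }r\le\frac{c^2D}{16\ln(n+1)}.\tag{5}
$$

If $k\ge4$ and $\varepsilon\le D^{-4}$, part (ii) with $m=2$ gives

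$$
\Pr[\mathcal C_\delta(\psi)\le r]\le\frac{514}{c^4\sqrt D}\qquad\text{for }r\le\frac{n}{4\log_2(n+1)}.\tag{6}
$$

In both ranges the hypothesis of the next theorem holds for large $n$. That theorem implies [1, Theorem 4].

**Theorem 2 (Separation of highly complex states).** *Let $\Delta\in(0,1)$, and suppose that $\Pr[\mathcal C_\delta(\psi)\le r]\le1/2$ in the ensemble considered. Then the ensemble contains $N$ states with $\mathcal C_\delta>r$ and pairwise trace distances at least $1-\Delta$, where*

*(i) $N\ge\frac16e^{D\Delta/e}$ for $\mathcal S_G$;*

*(ii) $N\ge\dfrac{\Delta^k}{2\big((k/D)^k+\varepsilon\big)}$ for $\mathcal S_G^{(k,\varepsilon)}$.*

**Average-case hardness of learning Born distributions.** A learner can succeed by a lucky guess or by an informative query. These possibilities give the two terms in the next bound, which implies [1, Theorem 6].

**Theorem 3 (Average-case hardness).** *Let $\tau\ge0$ and $0\le\varepsilon\le M_G$. If an algorithm $\varepsilon$-learns a $\beta$-fraction of the Born distributions with $q$ queries of tolerance $\tau$, then*

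$$
\beta\le2e^{-d(M_G-\varepsilon)^2/4}+4q\,e^{-d\tau^2/16}.
$$

For example, take $\tau=2^{-n/4}$ and $\varepsilon\le M_G-\tau$. Learning a fraction $4e^{-\sqrt D/32}$ then needs $q\ge\frac12e^{\sqrt D/32}$ queries.

## 4 Discussion and future work

The proofs never use the mean distance from $P$ to $\mathcal U$, but its estimate in [1] is also visible from (1). Indeed, $\sum_x|P(x)-X_x|=|1-S|$ and $\frac12\mathbb E\sum_x|X_x-1/D|=M_G$, so

$$
\big|\mathbb E\,d_{TV}(P,\mathcal U)-M_G\big|\le\tfrac12\mathbb E|1-S|\le(2d)^{-1/2}.
$$

By Markov's inequality, for fixed $\varepsilon>M_G$ and large $n$ the output $\mathcal U$ succeeds on a constant fraction of instances without any query. Hence the accuracy threshold in Theorem 3 cannot be raised.

Our exponents improve on those of [1], but we do not claim that they are optimal. Sharp concentration inequalities on the sphere [13] give better constants in Lemma 2. The advantage of Lemma 1 is that its whole proof takes a few lines.

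The method needs the state to be uniform on a sphere. It would be interesting to find a similar monotone comparison for the symmetric-space ensembles of [5].

## A Proofs

### A.1 Preliminaries

**The Gaussian model.** Each group acts transitively on the unit sphere of $\mathbb F^D$. To see this, extend a unit vector to an orthonormal basis of $\mathbb R^D$, $\mathbb C^D$ or $\mathbb H^{D/2}\cong\mathbb C^D$. In the first two cases, rescale the last vector to make the determinant one.

By invariance of $\mu_G$, the law of $Uv$ is therefore the same for all unit vectors $v\in\mathbb F^D$. Taking $v$ uniform and independent of $U$ shows that this law is uniform. The density of $g$ is radial, so its direction is also uniform and is independent of its length. This proves (1).

**Chebyshev's association inequality.** If $a,b$ are bounded nonincreasing functions of a real random variable $T$, then

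$$
\mathbb E[a(T)b(T)]\ge\mathbb Ea(T)\;\mathbb Eb(T).\tag{7}
$$

This follows by taking the mean of $(a(T)-a(T'))(b(T)-b(T'))\ge0$, where $T'$ is an independent copy of $T$.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first remove the normalization. Since $dS$ is chi-squared with $d$ degrees of freedom, $\ln S$ has density $\rho(u)\propto\exp\big(\frac d2(u-e^u)\big)$. For $u\ge0$ we have $\rho(-u)/\rho(u)=e^{d(\sinh u-u)}\ge1$, so $\Pr[S\le1]\ge1/2$.

When $S\le1$, monotonicity gives $F(X)\le F(X/S)=F(P)$. As $P$ and $S$ are independent, for every real $a$,

$$
\tfrac12\Pr[F(P)\le a]\le\Pr[F(P)\le a,\ S\le1]\le\Pr[F(X)\le a].\tag{8}
$$

Next we compare $F(X)$ with $S$. Write $X_x-1/D=Y_x+Z_x$ with $Y_x=h_x(X_x)-\mathbb Eh_x(X_x)$. Both $h_x(s)$ and $s-h_x(s)$ are nondecreasing, so $Y_x$ and $Z_x$ are nondecreasing functions of $X_x$. They are bounded below and have mean zero. For $\lambda\ge0$, inequality (7) and Jensen's inequality give

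$$
\mathbb Ee^{-\lambda(X_x-1/D)}\ge\mathbb Ee^{-\lambda Y_x}\;\mathbb Ee^{-\lambda Z_x}\ge\mathbb Ee^{-\lambda Y_x}.
$$

Multiplying over $x$ and using $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, we get

$$
\mathbb Ee^{-\lambda(F(X)-\mathbb EF(X))}\le\mathbb Ee^{-\lambda(S-1)}=e^\lambda(1+2\lambda/d)^{-d/2}\le e^{\lambda^2/d}.
$$

Markov's inequality with $\lambda=dt/2$ yields $\Pr[F(X)\le\mathbb EF(X)-t]\le e^{-dt^2/4}$. Now apply (8). ∎

*Proof of Lemma 2.* If $\mathbb F=\mathbb R$, replace $M$ by $(M+\overline M)/2$. This preserves the trace, the bounds $0\le M\le\mathbb I$, and the quadratic form on real vectors. In either case $M$ now has an orthonormal eigenbasis in $\mathbb F^D$. Since $\psi$ is uniform,

$$
\langle\psi|M|\psi\rangle\ \text{ has the law of }\ \sum_xm_xP(x),\qquad\text{where }m_x\in[0,1],\quad\sum_xm_x=\operatorname{Tr}M.\tag{9}
$$

Lemma 1 with $h_x(s)=m_xs$ bounds the lower tail in (2). The upper tail is the lower tail for $\mathbb I-M$.

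For (3), take $h_x(s)=(s-Q(x))_+$, so that $F(P)=d_{TV}(P,Q)$. The $X_x$ all have the law of $X_0$, and the positive part is subadditive. Hence

$$
\mathbb EF(X)=\mathbb E\sum_x(X_0-Q(x))_+\ge\mathbb E(DX_0-1)_+ .
$$

The variable $DX_0$ is a squared standard Gaussian if $\mathbb F=\mathbb R$, and a standard exponential if $\mathbb F=\mathbb C$. The last mean is accordingly

$$
\sqrt{\frac2\pi}\int_1^\infty(z^2-1)e^{-z^2/2}\,\mathrm dz=\sqrt{\frac2{\pi e}}
\qquad\text{or}\qquad
\int_1^\infty(w-1)e^{-w}\,\mathrm dw=\frac1e .
$$

So $\mathbb EF(X)\ge M_G$, and Lemma 1 gives (3). ∎

### A.3 Proof of Theorem 1

Part (i) is (2) with a union bound over $\mathsf M_r$.

For (ii), fix $M\in\mathsf M_r$ and put $A=M-(\operatorname{Tr}M/D)\,\mathbb I$ and $f=\langle\psi|A|\psi\rangle$. Integrating (2) gives

$$
\mathbb E_{\mu_G}f^{2m}\le\int_0^\infty ms^{m-1}\cdot4e^{-ds/4}\,\mathrm ds=4\,m!\,(4/d)^m\le4(4m/d)^m .
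$$

The operator norm of $A$ is at most one. So each row has Euclidean norm at most one, and $\sum_{x,y}|A_{xy}|\le D^{3/2}$. By (4),

$$
\mathbb E_\nu f^{2m}\le4(4m/d)^m+\varepsilon D^{3m-k}.
$$

Markov's inequality and the same union bound finish the proof. ∎

### A.4 Proof of Theorem 2

Fix a unit vector $v\in\mathbb C^D$. By (9), under $\mu_G$ the overlap $|\langle v|\psi\rangle|^2$ has the law of a convex combination of the $P(x)$. Convexity and (1) give

$$
\mathbb E_{\mu_G}|\langle v|\psi\rangle|^{2k}\le\mathbb EP(0)^k=\frac{\mathbb EX_0^k}{\mathbb ES^k}\le(k/D)^k .
$$

In the last step, $\mathbb ES^k\ge1$ by Jensen's inequality. Also $\mathbb E(DX_0)^k$ equals $1\cdot3\cdots(2k-1)$ or $k!$, and both are at most $k^k$ by the arithmetic–geometric mean inequality.

For $A=|v\rangle\langle v|$ we have $\sum_{x,y}|A_{xy}|\le D$. Thus (4) and Markov's inequality give

$$
\Pr_\nu\big[|\langle v|\psi\rangle|^2\ge\Delta\big]\le p,\qquad p=\Delta^{-k}\big((k/D)^k+\varepsilon\big).
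$$

Haar measure is an exact design of every order. For it, choose $k=\lfloor D\Delta/e\rfloor$. The same probability is then at most $e^{-k}$, trivially so if $k=0$, and we may take $p=3e^{-D\Delta/e}$.

Now choose states one at a time. Suppose that $j<1/(2p)$ have been chosen. The probability that a fresh sample has complexity at most $r$, or has overlap at least $\Delta$ with a chosen state, is at most $1/2+jp<1$. So some state of the ensemble avoids both events, and we add it to the list.

We obtain $N\ge1/(2p)$ states. Their pairwise trace distances are

$$
\sqrt{1-|\langle\psi_i|\psi_j\rangle|^2}\ge\sqrt{1-\Delta}\ge1-\Delta .\qquad∎
$$

### A.5 Proof of Theorem 3

Consider the oracle that answers $\mathbb E_{\mathcal U}\phi$ whenever this answer is valid, and answers $\mathbb E_P\phi$ otherwise. By averaging over the learner's randomness, it suffices to bound the success probability of a deterministic learner against this oracle.

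Run the learner once, answering every query $\phi$ by $\mathbb E_{\mathcal U}\phi$. This fixes at most $q$ queries $\phi_i$ and an output $Q$, none of which depends on $P$. If $|\mathbb E_P\phi_i-\mathbb E_{\mathcal U}\phi_i|\le\tau$ for all $i$, the run on $P$ coincides with this one. Success therefore requires

$$
d_{TV}(P,Q)\le\varepsilon\qquad\text{or}\qquad|\mathbb E_P\phi_i-\mathbb E_{\mathcal U}\phi_i|>\tau\ \text{ for some }i .
$$

By (3), the first event has probability at most $2e^{-d(M_G-\varepsilon)^2/4}$. For each $i$, apply (2) with $t=\tau/2$ to the diagonal operator with entries $(1+\phi_i(x))/2$. This bounds the probability of the $i$-th event by $4e^{-d\tau^2/16}$. Summing proves the theorem. ∎

### A.6 Recovering the statements of Ref. [1]

**Theorem 3(i) of [1]** asserts, for all $\delta\in(0,1)$, that

$$
\Pr[\mathcal C_\delta(\psi)\le r]\le\tfrac52L_r\,e^{-(D-2)(1-\delta)^2/32}.
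$$

Put $u=D(1-\delta)^2/32$. If $u<1$, the right side exceeds one. Otherwise $1-\delta\ge32/D$, so $t\ge(1-\delta)/2$. Theorem 1(i) then gives the bound $4L_re^{-2u}\le\frac52L_re^{-u}$, which suffices. The range $r\lesssim D/\log n$ is (5).

**Theorem 3(ii) of [1]** asserts, for $k>3$, that

$$
\Pr[\mathcal C_\delta(\psi)\le r]\le L_r\,t^{-2m}\left(2\Big(\frac{32m}{D-2}\Big)^m+\varepsilon\big(1+D^{-3/2}\big)^{2m}\right).
$$

The moment order $m$ is printed there as $k/3$, under the convention, announced after [1, Theorem 2], that it is rounded to an integer. Theorem 1(ii) implies this bound term by term for every integer $1\le m\le k/3$. This includes $m=k/3$ when $3$ divides $k$, and $m=\lfloor k/3\rfloor$ in general. If $m$ is rounded up instead, the proof in [1] carries an extra factor $D^{3m-k}$ on the $\varepsilon$-term, and Theorem 1(ii) implies that version too.

The hypotheses of [1] give $t>c$ and $\varepsilon\le D^{-5}$. Hence (6) yields the range $r\lesssim n/\log n$ for every $k>3$.

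**Theorem 4 of [1]** asserts, in these ranges of $r$, the packing sizes $\lfloor\frac16e^{D\Delta^2/32}\rfloor$ for Haar measure and $\lfloor1/(2p_{k,\varepsilon})\rfloor$ for designs. In the second case,

$$
p_{k,\varepsilon}=\Big(\Delta-\frac1D\Big)^{-k}\left(2\Big(\frac{16k}{D-2}\Big)^{k/2}+2^k\varepsilon\right),\qquad\Delta\ge\frac1D+4\sqrt{\frac k{D-2}} .
$$

We may assume $\Delta<1$, since otherwise no separation is required. Theorem 2(i) gives the first size because $\Delta/e\ge\Delta^2/32$. For the second, the condition on $\Delta$ forces $k<D$, so $(k/D)^k\le(k/D)^{k/2}$. Therefore $\Delta^{-k}((k/D)^k+\varepsilon)\le p_{k,\varepsilon}$, and Theorem 2(ii) applies.

**Theorem 6 of [1]** assumes $\xi:=M_G-\Delta_G-\varepsilon-\tau\ge0$, where $\Delta_G\ge0$ is a correction of order $D^{-1/2}$. It asserts that

$$
q+1\ge\frac{B}{2e^{-\kappa\tau^2/32}},\qquad B:=\beta-2e^{-\kappa\xi^2/8},
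$$

with $\kappa=D-2$, $2D$ and $2D+4$ for $SO(D)$, $SU(D)$ and $Sp(D/2)$ respectively.

We have $B\le1$ and may assume $B>0$. Put $y=e^{d\tau^2/32}$. Since $\kappa\le2d$ and $0\le\xi\le M_G-\varepsilon$, Theorem 3 gives $q\ge By^2/4$. Consequently

$$
q+1\ge B\,(1+y^2/4)\ge By\ge\tfrac12B\,e^{\kappa\tau^2/32},
$$

where the last step uses $\kappa\le d+4$ and $\tau\le M_G<1$. This is the asserted bound for all three groups. ∎
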